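# Memory-Optimal SDF Schedules with Flexible Initialization in Constant Time per Invocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Synchronous Data Flow (SDF) program, the order in which the actors fire determines how large the FIFO buffers must be. Jones, Mestre and Scholz showed that, if the initial tokens may be chosen freely, a single schedule minimizes every buffer. For $n$ actors, they generate it online in $\Theta(n)$ space and $O(\log n)$ time per invocation. Known integer priority queues lower the time to $O(\log\log n)$.

We reduce the time to a constant and keep every buffer at its exact minimum. Our model is a word RAM in which the data rates and the period length $L$ fit in a word. Our first generator occupies $O(n)$ words. After a randomized setup, with high probability, every invocation of its infinite run takes $O(1)$ time. A deterministic setup gives this guarantee in $O(nL)$ time, and gives an amortized version of it in time polynomial in $n$ and $\log L$. Our second generator is deterministic and takes $O(1)$ worst-case time per invocation, with $O(n^3)$ setup time and space.

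**Keywords:** Synchronous Data Flow · Scheduling · Buffer minimization · Word RAM

## 1 Introduction

A stream program consists of actors that pass tokens to one another through FIFO channels. In the Synchronous Data Flow model [13], each firing of an actor moves a fixed number of tokens on each adjacent channel. A consistent program can therefore run forever in bounded memory by repeating a finite schedule. The amount of memory depends on the schedule.

The length $L$ of the period can be exponential in the number $n$ of actors, even if all data rates are 1 or 2. A table listing the schedule may then be far larger than the buffers. One therefore wants a *generator*, that is, a small data structure that repeatedly names the next actor to invoke.

Jones, Mestre and Scholz [12, Theorem 1] give such a generator under *flexible initialization*, where the scheduler also chooses the initial tokens. Their canonical schedule minimizes both the largest buffer and the sum of the buffer sizes. It is produced by a priority queue in $\Theta(n)$ space and $O(\log n)$ time per invocation. On a word RAM, the queue obtained from [10, 20] improves this to $O(\log\log n)$. A general-purpose queue with constant-time operations would sort integers in linear time, which remains an open problem [9].

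**Contributions:** We show that optimal schedules with flexible initialization can be generated in constant time per invocation. We assume that the repetition vector is given, and that $L$ and the data rates fit in a word of $w$ bits. No further relation between $n$, $L$ and $w$ is needed, and all hidden constants are absolute.

| Generator | Setup time | Words at run time | Time per invocation |
|---|---|---|---|
| [12] | deterministic, $O(n\log n)$ | $O(n)$ | $O(\log n)$ |
| [12] with [10, 20] | deterministic, $O(n\log\log n)$ | $O(n)$ | $O(\log\log n)$ |
| Theorem 1(a) | randomized, $O(n)$ | $O(n)$ | $O(1)$ worst case |
| Theorem 1(b) | deterministic, $O(nL)$ | $O(n)$ | $O(1)$ worst case |
| Theorem 1(c) | deterministic, $\mathrm{poly}(n,\log L)$ | $O(n)$ | $O(1)$ amortized |
| Theorem 2 | deterministic, $O(n^3)$ | $O(n^3)$ | $O(1)$ worst case |

In every row, computing the initial tokens takes one additional gcd computation per channel. The time bounds of Theorem 1(a) hold for the entire infinite run with probability at least $1-2^{-w^2/2}$. Whatever the random choices, the schedule is optimal and no invocation takes more than $O(\log\log n)$ time.

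The two theorems use different ideas. For Theorem 1, we shift the firing times of each actor independently. This preserves optimality and lets us spread the firings over the whole period. For Theorem 2, we leave the firing times alone and show that nearly simultaneous firings rarely change their relative order. The second result applies in particular to the canonical schedule of [12].

## 2 Motivating Example

We borrow the graph used in [12]. It has actors $1,2,3$ and channels $(1,2),(2,3),(1,3)$. The production rates of these channels are $1,2,1$, and the consumption rates are $2,1,1$. In one period the actors fire $2,1,2$ times, so $L=5$.

Place the firings of each actor at equal distances in the time interval $[0,5)$. The canonical schedule starts all actors at time 0, which gives $\langle1,2,3,1,3\rangle$. If we start them at times $0,4,1$ instead, we obtain the following execution.

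| Time | initially | 0 | 1 | 2.5 | 3.5 | 4 |
|---|---|---|---|---|---|---|
| Actor invoked | | 1 | 3 | 1 | 3 | 2 |
| Tokens on $(1,2)$ | 0 | 1 | 1 | 2 | 2 | 0 |
| Tokens on $(2,3)$ | 2 | 2 | 1 | 1 | 0 | 2 |
| Tokens on $(1,3)$ | 0 | 1 | 0 | 1 | 0 | 0 |

Both schedules have the optimal buffer sizes $2,2,1$. In the first, all actors fire in the interval $[0,1)$. In the second, each interval $[i,i+1)$ holds one firing, so rounding the times down already sorts them.

In general, rounding alone loses optimality. Take a single channel $(1,2)$ with production rate $R+1$ and consumption rate $R\ge2$. The canonical schedule begins $\langle1,2,2,1\rangle$, and the channel holds $2R,R,0,R+1$ tokens after these firings. The third and fourth firings are less than $2/R$ apart. Exchanging them puts $2R+1$ tokens on the channel, whereas the optimal size is $2R$. The generator must therefore put even very close firings in the right order.

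## 3 Problem Statement

An instance is a connected directed graph $(V,E)$ without self-loops, where $V=\{1,\dots,n\}$ and $n\ge2$. Each channel $e=(u,v)$ has positive integer data rates $p(e)$ and $c(e)$. Invoking $u$ adds $p(e)$ tokens to $e$, and invoking $v$ removes $c(e)$ tokens. As in [12], we are given the smallest positive integer solution $r$ of the balance equations

$$p(e)\,r(u)=c(e)\,r(v)\qquad\text{for all } e=(u,v)\in E. \tag{1}$$

Let $L=\sum_u r(u)$. A *periodic schedule* $s$ is a sequence of $L$ actors in which each $u$ appears $r(u)$ times. Given an initial fill-state $t$, we write $f_s^i(e)$ for the number of tokens on $e$ after $i$ invocations.

**Definition 1.** *The pair $(s,t)$ is admissible if $f_s^i(e)\ge0$ for all $e\in E$ and $0\le i\le L$.*

By (1), the fill-state returns to $t$ at the end of the period. We consider the two objectives that are solved in [12], each minimized over all admissible pairs:

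$$\textbf{(P1)}\quad \max_{e\in E}\ \max_{0\le i\le L} f_s^i(e),\qquad\qquad \textbf{(P2)}\quad \sum_{e\in E}\ \max_{0\le i\le L} f_s^i(e).$$

After a setup phase, a generator for $s$ outputs the infinite repetition of $s$, one actor at a time. We measure the time needed to name the next actor. The actor's own work is not counted.

Our machine is a word RAM with the usual arithmetic and bitwise operations, including multiplication and integer division. The word length satisfies $w\ge\max\{4,\log_2L\}$, and each data rate fits in a word. Integers and addresses of $O(w)$ bits are handled in constant time. We read $\log\log n$ as at least 1.

We use three published results, all of them deterministic.

- **(F1)** A set of at most $w^{O(1)}$ word-sized integers can be maintained in linear space, with insertion and selection by rank in $O(1)$ time (Pătraşcu and Thorup [17]). Thus $X\le w^2$ distinct keys can be sorted in $O(X)$ time and space. As usual, the constants of this structure that depend only on $w$ are part of the program.
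- **(F2)** Any $X$ word-sized integers can be sorted in $O(X\log\log X)$ time and $O(X)$ space (Han [10]).
- **(F3)** The integer points of a rational polytope of fixed dimension can be counted in time polynomial in the length of its binary description (Barvinok [1]).

We apply (F1) and (F2) to keys of at most $5w$ bits by simulating longer words at constant overhead.

## 4 Scheduling in Constant Time and Linear Space

Our algorithm takes a vector of *offsets* $\sigma:V\to\{0,\dots,L-1\}$ as a parameter. For $k\ge0$, the *event* $(u,k)$ is an invocation of $u$ at time

$$\tau(u,k)=\frac{kL+\sigma(u)}{r(u)}.$$

Events are ordered by time, and ties go to the smaller actor. Actor $u$ has exactly $r(u)$ events in $[0,L)$, and $\tau(u,k+r(u))=\tau(u,k)+L$. The ordered events therefore repeat a periodic schedule, which we call $s_\sigma$.

For a channel $e=(u,v)$ with rates $p$ and $c$, let $g=\gcd(p,c)$ and $\Delta=(c\,\sigma(v)-p\,\sigma(u))/L$. We set

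$$t_\sigma(e)=\begin{cases}c-g-g\lfloor\Delta/g\rfloor&\text{if }u<v,\\ c-g\lceil\Delta/g\rceil&\text{if }v<u.\end{cases}\tag{2}$$

For $\sigma=0$, the pair $(s_\sigma,t_\sigma)$ is the canonical schedule of [12].

We first show that all offsets are equally good for memory. The following lower bound is known, and we include a short proof.

**Lemma 1** ([4, Theorem 3.3]; see also [12, Lemma 1])**.** *In any admissible schedule, a channel with rates $p$ and $c$ holds at least $p+c-\gcd(p,c)$ tokens at some point.*

*Proof.* Let $g=\gcd(p,c)$ and $N=(p+c)/g$. By (1), the two endpoints together fire at least $N$ times per period. Each such firing changes the fill by $p$ modulo $p+c$, and $p$ has additive order $N$ modulo $p+c$. So the fill takes at least $N$ distinct values. They are nonnegative and congruent modulo $g$, so the largest is at least $(N-1)g$. ∎

**Lemma 2.** *For every $\sigma$, the pair $(s_\sigma,t_\sigma)$ is admissible, and a channel with rates $p$ and $c$ never holds more than $p+c-\gcd(p,c)$ tokens.*

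*Proof.* Fix $e=(u,v)$ and a prefix of the schedule with $x$ invocations of $u$ and $y$ invocations of $v$. The fill is $t_\sigma(e)+z$, where $z=px-cy$ is a multiple of $g$.

The last executed event of either actor precedes the next event of the other. Hence

$$\tau(u,x-1)\le\tau(v,y)\qquad\text{and}\qquad\tau(v,y-1)\le\tau(u,x).$$

If $x=0$ or $y=0$, the corresponding inequality holds strictly, since the formula for $\tau$ is negative at $k=-1$. By the tie-breaking rule, the first inequality is strict if $v<u$, and the second is strict if $u<v$. Multiplying by $p\,r(u)/L=c\,r(v)/L$ turns them into $z\le\Delta+p$ and $\Delta-c\le z$, respectively.

If $u<v$, then $\Delta-c<z\le\Delta+p$, and so

$$g\lfloor\Delta/g\rfloor+g-c\ \le\ z\ \le\ g\lfloor\Delta/g\rfloor+p.$$

If $v<u$, then $\Delta-c\le z<\Delta+p$, and so

$$g\lceil\Delta/g\rceil-c\ \le\ z\ \le\ g\lceil\Delta/g\rceil+p-g.$$

In both cases, (2) gives $0\le t_\sigma(e)+z\le p+c-g$. ∎

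We may now choose the offsets to make the generator fast. For an integer $i\ge0$, *slot* $i$ is the time interval $[i,i+1)$, and its *load* $X_i$ is the number of events in it. Consecutive events of $u$ are $L/r(u)\ge1$ apart, so an actor has at most one event per slot. Moreover,

$$u\text{ has an event in slot }i\iff(\sigma(u)-i\,r(u))\bmod L<r(u).\tag{3}$$

For fixed $i$, the offsets satisfying (3) form a cyclic interval of exactly $r(u)$ values. Also, $X_{i+L}=X_i$. We call a slot *heavy* if $X_i>w^2$, and we write

$$Y(h)=\sum_{0\le i<h}\binom{X_i}{2}.$$

We group the slots into *windows* of $2n$ consecutive slots. In a window, actor $u$ has either $\lfloor2n\,r(u)/L\rfloor$ or $\lceil2n\,r(u)/L\rceil$ events. Every window therefore contains more than $n$ and fewer than $3n$ events.

Algorithm 1 processes one window at a time. It stores an event as a record $(u,d)$, where $d/r(u)$ is the time since the start of the window. The *key* of this record is

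$$\kappa(u,d)=n\left\lfloor L^2d/r(u)\right\rfloor+u-1.$$

Distinct event times differ by at least $1/L^2$. Hence the keys in a window are distinct and give exactly the order of the events. They are smaller than $2n^2L^2\le2^{4w+1}$.

**Algorithm 1.** SHIFTED$(r,\sigma)$

```
1.  for u ∈ V do d(u) ← σ(u)
2.  while true do                                  // one window
3.     B ← empty list
4.     for u ∈ V do
5.        while d(u) < 2n·r(u) do
6.           append (u, d(u)) to B;  d(u) ← d(u) + L
7.        d(u) ← d(u) − 2n·r(u)
8.     put each (u, d) ∈ B into bucket ⌊d / r(u)⌋
9.     sort each bucket by key, using (F2) if it has
          more than w² records and (F1) otherwise
10.    output the actors, bucket by bucket
```

**Lemma 3.** *Given $\sigma$, Algorithm 1 can be implemented as a generator for $s_\sigma$ that uses $O(n)$ words and has the following properties.*

1. *If no slot is heavy, start-up takes $O(n)$ time and every invocation takes $O(1)$ time.*
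2. *For any $\sigma$, start-up takes $O(n\log\log n)$ time and every invocation takes $O(\log\log n)$ time.*
3. *Start-up and the first $h$ invocations together take $O(H+Y(H)/w)$ time, where $H=2h+4n$.*

*Proof.* Consider a window that starts at time $T$, and let $(u,k)$ be the first event of $u$ with $\tau(u,k)\ge T$. Lines 1 and 5–7 maintain the invariant

$$d(u)=r(u)\,(\tau(u,k)-T)\in\{0,\dots,L-1\}$$

at the start of the iteration. Thus $B$ receives exactly the events of the window, and lines 8–10 output them in the right order. All numbers have $O(w)$ bits throughout the infinite run. An iteration uses $O(n)$ words. It takes $O(n)$ time, plus $O(X_i\log\log X_i)$ for each heavy slot $i$ of the window.

To obtain worst-case bounds, we compute the first window at start-up. Afterwards we compute each window in the background, while the previous one is output from an array.

Choose a constant $C$ such that $C\lceil n/2\rceil$ steps suffice for a window without heavy slots. In each of the first $\lceil n/2\rceil$ invocations of the current window, we advance the background computation by up to $C$ steps. If it is still unfinished, we advance it by $O(\log\log n)$ steps in each of the next $\lfloor n/2\rfloor$ invocations. This completes it, because every load is at most $n$. The current window has more than $n$ events, so the next one is ready in time. This proves the first two claims.

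During start-up and the first $h$ invocations, we work on at most $\lceil h/n\rceil+1$ windows, and hence on at most $H$ slots. A heavy slot of load $X$ costs $O(Xw)$ time, since $X\le n\le2^w$. As $X-1\ge w^2$, we have $Xw\le\frac2w\binom X2$. Summing over the heavy slots proves the third claim. ∎

It remains to find good offsets. We use random shifts in the spirit of [14], and remove the randomness by the method of conditional expectations (see [18]).

**Lemma 4.** *Offsets can be chosen in each of the following ways.*

- **(a)** *Randomly, in $O(n)$ time, so that with probability at least $1-2^{-w^2/2}$ no slot is heavy.*
- **(b)** *Deterministically, in $O(nL)$ time and $O(L)$ words, so that no slot is heavy.*
- **(c)** *Deterministically, in time polynomial in $n$ and $\log L$, so that $Y(h)\le4wh$ for all $h\ge1$.*

*Proof.* (a) Let each $\sigma(u)$ be an independent random word reduced modulo $L$. Every value has probability at most $1/L+2^{-w}\le2/L$. By (3) and independence,

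$$\mathbb E\left[2^{X_i}\right]\le\prod_{u\in V}\left(1+\frac{2r(u)}L\right)\le \exp(2)<8.$$

By Markov's inequality, slot $i$ is heavy with probability at most $2^{3-w^2}$. The loads have period $L\le2^w$. So the probability that any slot of the infinite run is heavy is at most $2^{3+w-w^2}$, which is at most $2^{-w^2/2}$ for $w\ge4$.

(b) We fix $\sigma(1),\dots,\sigma(n)$ in turn. Let $X_i^j$ count the events of actors $1,\dots,j$ in slot $i$, and let $\Phi_j=\sum_{0\le i<L}2^{X_i^j}$. Then $\Phi_0=L$.

Choosing $\sigma(j)=\alpha$ increases the potential by the sum $A(\alpha)$ of the weights $2^{X_i^{j-1}}$ over the slots $i<L$ in which $j$ then has an event. By (3), each slot contributes to $r(j)$ values of $\alpha$. Hence $\sum_\alpha A(\alpha)=r(j)\Phi_{j-1}$. We choose $\alpha$ to minimize $A(\alpha)$, which gives

$$\Phi_j\le\left(1+\frac{r(j)}L\right)\Phi_{j-1}.$$

It follows that $\Phi_n\le \exp(1)L<4L$. Every load is therefore less than $\log_2L+2\le w^2$.

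Each slot adds its weight to a cyclic interval of the array $A$. Recording the interval endpoints and taking prefix sums computes all of $A$ in $O(L)$ time per actor. All numbers involved have $O(w)$ bits.

(c) Let $J=\lceil\log_2L\rceil\le w$, and define

$$\Psi=\sum_{j=0}^{J}2^{-j}\,Y(2^j).$$

For independent uniform offsets, (3) gives $\mathbb E[Y(h)]=h\sum_{u<v}r(u)r(v)/L^2\le h/2$. Thus $\mathbb E[\Psi]\le(J+1)/2\le w$.

Suppose, more generally, that the offsets are independent and each $\sigma(u)$ is uniform on an integer interval $I_u\subseteq\{0,\dots,L-1\}$. A pair $u<v$ contributes $N_{uv}/(|I_u||I_v|)$ to $\mathbb E[Y(h)]$, where $N_{uv}$ counts the integer tuples $(i,\alpha,\beta,k,l)$ satisfying

$$0\le i\le h-1,\qquad\alpha\in I_u,\qquad\beta\in I_v,$$
$$0\le kL+\alpha-i\,r(u)\le r(u)-1,\qquad0\le lL+\beta-i\,r(v)\le r(v)-1.$$

Indeed, for fixed $(i,\alpha,\beta)$, suitable $k$ and $l$ exist exactly when both actors have an event in slot $i$, and they are then unique. These constraints describe a polytope in $\mathbb R^5$. By (F3), we can compute $\mathbb E[\Psi]$ exactly in polynomial time.

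Start with $I_u=\{0,\dots,L-1\}$ for every $u$. While some interval has more than one element, split it as evenly as possible and keep a part for which $\mathbb E[\Psi]$ does not increase. After at most $nJ$ splits, all offsets are fixed and $\Psi\le w$.

In particular, $Y(2^j)\le w2^j$ for $0\le j\le J$. Since $Y$ is nondecreasing, $Y(h)\le2wh$ for $1\le h\le L$. For $h>L$, periodicity gives $Y(h)\le\lceil h/L\rceil\,Y(L)\le4wh$. ∎

These lemmas yield our main result.

**Theorem 1.** *Consider an SDF instance with flexible initialization and a given repetition vector, on the word RAM of Section 3. A periodic schedule that is optimal for both **(P1)** and **(P2)** can be generated online in $O(n)$ words, with any one of the following guarantees.*

- **(a)** *The setup is randomized. With probability at least $1-2^{-w^2/2}$, it takes $O(n)$ time and every invocation of the infinite run takes $O(1)$ time.*
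- **(b)** *The setup is deterministic and uses $O(nL)$ time and $O(L)$ temporary words. Every invocation takes $O(1)$ time.*
- **(c)** *The setup is deterministic and uses time and temporary space polynomial in $n$ and $\log L$. For every $h$, the first $h$ invocations take $O(h+n)$ time in total.*

*In all three cases, the schedule is always optimal and no invocation takes more than $O(\log\log n)$ time. The initial fill-state is computed separately from (2), with one gcd and $O(1)$ further operations per channel.*

*Proof.* By Lemmas 1 and 2, every pair $(s_\sigma,t_\sigma)$ minimizes all buffer sizes simultaneously. It is therefore optimal for both objectives. The resource bounds follow by applying Lemma 3 to the offsets from the corresponding part of Lemma 4. ∎

The space bound is tight in general, if we count all memory that the generator reads. Let $R=\lfloor2^w/n\rfloor$. Consider the stars with channels $(1,u)$ for $u>1$, consumption rates 1, and production rates in $\{1,\dots,R\}$. These $R^{n-1}$ instances have pairwise different vectors of firing frequencies, so their generators must have different states. For $w\ge2\log_2n+2$, this requires $\Omega(nw)$ bits.

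## 5 Generating the Canonical Schedule

We now give a deterministic generator with constant worst-case time whose setup time does not depend on $L$. It accepts any offsets, including $\sigma=0$, so it must cope with slots in which all actors fire. It uses none of (F1)–(F3).

Divide each slot into $D=8n^3$ equal half-open intervals, called *ticks*. The events of a nonempty tick form a *cluster*. Radix sort separates the clusters of a window in linear time, so the remaining task is to sort within each cluster. We do this by insertion sort, starting from an order learned on earlier clusters.

The *pivot* of a cluster is its event with the smallest actor. For each actor $v$ and each $1\le j\le\lceil2n\,r(v)/L\rceil$, we keep a *table* $\rho_{v,j}$. This is a bijection from $V$ to the *labels* $\{1,\dots,n\}$, initially the identity. There are fewer than $3n$ tables.

A cluster uses $\rho_{v,j}$ if its pivot is the $j$-th event of $v$ in the current window. Different clusters of one window thus use different tables.

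**Algorithm 2.** ADAPTIVE$(r,\sigma)$ is Algorithm 1 with lines 8–10 replaced by the following.

```
1.  radix sort the records (u, d) ∈ B by their tick ⌊D·d / r(u)⌋
2.  for each cluster, find its pivot and its table ρ,
       and give each of its records (u, d) the label ρ(u)
3.  radix sort B by (tick, label)
4.  for each cluster, with table ρ, do
5.     insertion sort the cluster by key; whenever adjacent records
          of actors u and u′ are transposed, exchange ρ(u) and ρ(u′)
6.  output the actors of B in order
```

The output is correct whatever the tables contain, because every cluster ends up sorted by key. The index $j$ of an event is recorded when it is appended to $B$. A window has $16n^4$ ticks, so each radix sort needs $O(1)$ passes in base $n$. A window therefore takes $O(n)$ time, plus $O(1)$ per transposition.

To count the transpositions, we group the windows into *epochs* of $n^2$ consecutive windows. An epoch spans $2n^3$ time units. The next lemma rests on the classical fact that the lattice points in a convex region of sufficiently small area are collinear.

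**Lemma 5.** *Fix an epoch and an actor $v$. For every actor $u$ there is an affine function $\ell_u:\mathbb R\to\mathbb R$ such that*

$$\tau(u,k)-\tau(v,l)=\ell_u(\tau(v,l))$$

*whenever $(u,k)$ and $(v,l)$ belong to the same cluster of the epoch.*

*Proof.* A cluster contains at most one event of $v$, so we can take $\ell_v=0$. For $u\ne v$, consider the affine map

$$(l,k)\longmapsto\bigl(\tau(v,l),\ \tau(u,k)-\tau(v,l)\bigr).$$

Its linear part has determinant $L^2/(r(u)r(v))\ge1$. Hence any three non-collinear images of integer points span a triangle of area at least $1/2$.

The images of pairs that share a cluster of the epoch lie in a rectangle of width $2n^3$ and height $2/D$. This rectangle has area $1/2$, so a triangle inside it has area at most $1/4$. These images are therefore collinear.

Two of them cannot have the same first coordinate, since their second coordinates would then differ by at least $L/r(u)\ge1>2/D$. So they lie on the graph of an affine function. This also holds trivially if there are fewer than two of them. ∎

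The algorithm never computes these functions. We use them only to show that the order which a table has to learn changes rarely.

**Lemma 6.** *In one epoch, the clusters that use a given table cause at most $n(n-1)$ transpositions, whatever the table contains at the start of the epoch.*

*Proof.* Let the table be $\rho=\rho_{v,j}$, and take the functions $\ell_u$ of Lemma 5. For real $x$, let $\prec_x$ order the actors by $\ell_u(x)$, with ties going to the smaller actor. The difference of two affine functions is affine. So as $x$ increases, each pair of actors changes its relative order at most once.

Let $x_1<x_2<\cdots$ be the pivot times of the clusters that use $\rho$ in this epoch. In the cluster with pivot time $x_q$, an event of actor $u$ has time $x_q+\ell_u(x_q)$. The correct order of this cluster is therefore the restriction of $\prec_{x_q}$.

While this cluster is processed, call a pair of actors in $V$ *discordant* if $\rho$ and $\prec_{x_q}$ order it differently. Our potential is the number of discordant pairs. It is at most $\binom n2$ when the first cluster is reached. The table does not change between its uses, and all the changes from $\prec_{x_q}$ to $\prec_{x_{q+1}}$ together add at most $\binom n2$ to the potential.

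During insertion sort, the cluster stays ordered by the current values of $\rho$, because each transposition also exchanges the two labels. A transposition therefore concerns actors $u,u'$ with $\rho(u)<\rho(u')$ and $u'\prec_{x_q}u$. This pair stops being discordant.

Consider a third actor $z$. If $\rho(z)$ does not lie between the two labels, the pairs $\{z,u\}$ and $\{z,u'\}$ are unaffected. Suppose that it does. If $u'\prec_{x_q}z\prec_{x_q}u$, the number of discordant pairs among these two falls from two to zero. Otherwise it stays at one.

Each transposition thus lowers the potential by at least one. Since the potential is nonnegative, there are at most $2\binom n2$ transpositions. ∎

**Theorem 2.** *Consider an SDF instance with flexible initialization and a given repetition vector, on the word RAM of Section 3. For every $\sigma$, the schedule $s_\sigma$, which is optimal for **(P1)** and **(P2)** with the fill-state (2), can be generated deterministically in $O(1)$ worst-case time per invocation. The generator uses $O(n^3)$ setup time and $O(n^3)$ words. In particular, this holds for the canonical schedule.*

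*Proof.* Optimality follows from Lemmas 1 and 2. There are fewer than $3n$ tables, so by Lemma 6 an epoch has fewer than $3n^3$ transpositions. Algorithm 2 therefore processes the $n^2$ windows of any epoch in $O(n^3)$ time. In doing so, it produces more than $n^3$ and fewer than $3n^3$ events.

During setup, we initialize the tables and write the first epoch to an array. Each invocation then returns one entry of the current array and performs a fixed number of steps on the next epoch, which is written to a second array. If this number is a large enough constant, the second array is complete before the first is exhausted. The two arrays then change roles. They occupy $O(n^3)$ words, and the tables occupy $O(n^2)$. ∎

## 6 Related Work

The closest work is that of Jones, Mestre and Scholz [12]. The objectives and the canonical schedule are theirs, and Lemma 2 extends their analysis to arbitrary offsets. The bound in Lemma 1 appears in Bhattacharyya, Murthy and Lee [4]. In the setting of weighted event graphs, Marchetti and Munier-Kordon [15] had earlier computed minimum capacities together with a live initial marking in polynomial time. Equally spaced firings with individual start times are also standard in that setting [3, 16]. Our contribution is the time needed to generate an optimal schedule.

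The queue discipline of [12] is essentially stride scheduling [21]. Packet schedulers such as QFQ [7] reach constant time by rounding timestamps and grouping flows, and they give approximate service guarantees. Section 2 shows why rounding does not suffice for exact buffer sizes. Cheng and Eppstein [8] select an element of given rank from $n$ arithmetic progressions in $O(n)$ time, whereas we enumerate the elements in order.

Sorting each window with a general-purpose algorithm costs $O(\log\log n)$ per event deterministically [10], or $O(\sqrt{\log\log n})$ in expectation [11]. Constant cost follows from radix sort if $L=n^{O(1)}$, and from [17] if $n=w^{O(1)}$. Constant expected cost is also available for sufficiently long words; see Domingues [9] for the current bounds. Our theorems need none of these restrictions.

Several of our tools are borrowed. Bucketing events by time is the idea of Brown's calendar queue [5]. Leighton, Maggs and Rao [14] use random delays to reduce congestion. Counting order changes among moving points is standard for kinetic data structures [2], and inversion potentials are familiar from the analysis of self-organizing lists [19]. Radix sort and insertion sort are used in their textbook forms [6].

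## 7 Conclusion

With flexible initialization, schedules that give every FIFO buffer its minimum size can be generated on a word RAM in constant worst-case time per invocation. Linear space suffices with high probability after a randomized linear-time setup, and with certainty after a deterministic setup of $O(nL)$ time. With cubic space, a deterministic cubic-time setup suffices, even for the canonical schedule. These bounds are asymptotic, and we have not evaluated the generators experimentally.

We have not obtained a single generator that combines $O(n)$ words, constant worst-case time, and a deterministic setup polynomial in $n$ and $\log L$. By Lemma 3, it would be enough to find offsets without heavy slots deterministically within that time.

## References

1. Barvinok, A.I.: A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. Math. Oper. Res. **19**(4) (1994)
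2. Basch, J., Guibas, L.J., Hershberger, J.: Data structures for mobile data. J. Algorithms **31**(1) (1999)
3. Benabid-Najjar, A., Hanen, C., Marchetti, O., Munier-Kordon, A.: Periodic schedules for bounded timed weighted event graphs. IEEE Trans. Autom. Control **57**(5) (2012)
4. Bhattacharyya, S.S., Murthy, P.K., Lee, E.A.: Software Synthesis from Dataflow Graphs. Kluwer (1996)
5. Brown, R.: Calendar queues: a fast O(1) priority queue implementation for the simulation event set problem. Commun. ACM **31**(10) (1988)
6. Cormen, T.H., Leiserson, C.E., Rivest, R.L., Stein, C.: Introduction to Algorithms, 3rd edn. MIT Press (2009)
7. Checconi, F., Rizzo, L., Valente, P.: QFQ: efficient packet scheduling with tight guarantees. IEEE/ACM Trans. Netw. **21**(3) (2013)
8. Cheng, Z., Eppstein, D.: Linear-time algorithms for proportional apportionment. arXiv:1409.2603 (2014)
9. Domingues, G.M.: Lowering the word size for expected linear time integer sorting. arXiv:2612.47126
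10. Han, Y.: Deterministic sorting in $O(n\log\log n)$ time and linear space. J. Algorithms **50**(1) (2004)
11. Han, Y., Thorup, M.: Integer sorting in $O(n\sqrt{\log\log n})$ expected time and linear space. In: FOCS (2002)
12. Jones, M., Mestre, J., Scholz, B.: Towards memory-optimal schedules for SDF. In: Euro-Par 2017 Workshops. LNCS, vol. 10659, pp. 94–105. Springer (2018)
13. Lee, E.A., Messerschmitt, D.G.: Synchronous data flow. Proc. IEEE **75**(9) (1987)
14. Leighton, F.T., Maggs, B.M., Rao, S.B.: Packet routing and job-shop scheduling in O(congestion + dilation) steps. Combinatorica **14**(2) (1994)
15. Marchetti, O., Munier-Kordon, A.: Minimizing place capacities of weighted event graphs for enforcing liveness. Discrete Event Dyn. Syst. **18** (2008)
16. Onaga, K., Silva, M., Watanabe, T.: On periodic schedules for deterministically timed Petri net systems. In: PNPM, pp. 210–215 (1991)
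17. Pătraşcu, M., Thorup, M.: Dynamic integer sets with optimal rank, select, and predecessor search. In: FOCS, pp. 166–175 (2014)
18. Raghavan, P.: Probabilistic construction of deterministic algorithms: approximating packing integer programs. J. Comput. Syst. Sci. **37**(2) (1988)
19. Sleator, D.D., Tarjan, R.E.: Amortized efficiency of list update and paging rules. Commun. ACM **28**(2) (1985)
20. Thorup, M.: Equivalence between priority queues and sorting. J. ACM **54**(6) (2007)
21. Waldspurger, C.A., Weihl, W.E.: Stride scheduling: deterministic proportional-share resource management. Technical Memorandum MIT/LCS/TM-528 (1995)
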